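# A SHORT PROOF THAT THE 1-FAILURE STRATEGY IS THE BEST k-FAILURE STRATEGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinitely many Bernoulli arms whose success probabilities are drawn independently from a common prior. Lin and Shiau (2000, *Ann. Inst. Statist. Math.*, **52**, 397–405) showed that the 1-failure strategy is asymptotically the best $k$-failure strategy under a $beta(a,b)$ prior with $0<b\le 1$. Their argument compares an approximation to the failure rate. We prove that comparison in a few lines, and then prove the same conclusion for the exact expected failure rate by one power series identity and one induction. Both results hold for every prior on $[0,1]$ and every finite horizon, and neither proof uses beta functions or asymptotic expansions.

*Key words and phrases:* Bandit problems, infinitely many arms, $k$-failure strategy, switching-on-a-loser, generating functions.

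## 1. Introduction

In a bandit problem with infinitely many Bernoulli arms, an experimenter makes $n$ trials and picks an arm for each of them in the light of the earlier outcomes. The success probabilities of the arms are unknown, and are independent with a common distribution $F$. The aim is to keep the expected proportion of failures small. The $k$-failure strategy plays an arm until it has failed $k$ times, discards it, and starts again with an unused arm. For $k=1$ this is the infinite-arm form of the rule of Robbins (1952).

Berry *et al.* (1997) studied these strategies for the uniform prior. Lin and Shiau (2000) extended their comparison to beta priors. The main result of Lin and Shiau, their Theorem 1, is that $k=1$ is asymptotically best when $F$ is $beta(a,b)$ with $0<b\le1$. Strategies outside this class can do much better; see Berry *et al.* (1997), Bonald and Proutière (2013) and Chan and Hu (2018). Here we are concerned only with the comparison inside the class.

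Lin and Shiau let $N(n,k)$ be the expected number of trials on one arm up to its $k$-th failure or the $n$-th trial, whichever comes first. They write $N(n,k)$ as two sums of ratios of beta functions, state without further argument that $N(n,k)/k$ decreases in $k$, and take $k/N(n,k)$ as the expected failure rate. The last step is an approximation, and it can be off by a constant factor even in the limit. Their theorem can therefore be read as a statement about $k/N(n,k)$ or as a statement about the exact rate.

The purpose of this note is to give a short and complete proof under each reading. Section 2 contains the two proofs and recovers the poor performance of all $k$-failure strategies when $b>1$. Section 3 compares the approximate and exact rates for $beta(1/2,1/2)$.

## 2. Main results

Throughout this section $F$ is an arbitrary distribution on $[0,1]$. Theorem 1 replaces the calculation of Lin and Shiau (2000). Theorem 2, of which we know no earlier statement, treats the exact rate. The two proofs are independent of each other.

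Consider a single arm with success probability $\alpha\sim F$. Let $T_j$ be the trial on which it fails for the $j$-th time, with $T_0=0$. Given $\alpha<1$, we have $T_j=G_1+\cdots+G_j$, where the $G_i$ are independent geometric variables with the same law. If $\alpha=1$, we put $G_i=\infty$. We write $P_\alpha$ and $E_\alpha$ for probability and expectation given $\alpha$. In this notation
$$N(n,k)=E\min(T_k,n).$$

**THEOREM 1.** *For every $F$ and every $n\ge1$, the ratio $k/N(n,k)$ is nondecreasing in $k\geq 1$. In particular, it is smallest at $k=1$.*

PROOF. For $k\ge0$,
$$N(n,k+1)-N(n,k)=E\min\{G_{k+1},\,(n-T_k)^+\}.$$
Given $\alpha$, the variable $G_{k+1}$ is independent of $T_k$ and its law does not depend on $k$. Since $(n-T_k)^+$ is nonincreasing in $k$, so are these differences. As $N(n,0)=0$, the quotient $N(n,k)/k$ is the average of the first $k$ differences, and hence is also nonincreasing. ∎

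This proves the theorem of Lin and Shiau in the sense in which they argue it.

We turn to the exact rate $M_k(n)/n$, where $M_k(n)$ is the expected number of failures in $n$ trials under the $k$-failure strategy. We use formal power series in $z$, take expectations coefficient by coefficient, and set $z^\infty=0$. Put
$$\psi=\frac1{1-\alpha z},\qquad \varphi=E_\alpha z^{G_1}=\frac{(1-\alpha)z}{1-\alpha z},$$
so that $1-\varphi=(1-z)\psi$. Define polynomials $d_s$ by
$$\frac{\psi}{E\psi}=1+\sum_{s\ge1}d_s(\alpha)z^s .$$

**LEMMA 1.** *If $s\ge1$ and $g:[0,1]\to\mathbb R$ is nonincreasing, then $E[g(\alpha)d_s(\alpha)]\le0$.*

PROOF. Write $1/E\psi=1-\sum_{i\ge1}c_iz^i$. Multiplying by $\psi=\sum_{j\ge0}\alpha^jz^j$ gives
$$d_s(\alpha)=\alpha^s-c_1\alpha^{s-1}-\cdots-c_s .$$
Since $\psi/E\psi$ has expectation 1, we have $Ed_s(\alpha)=0$ for all $s\geq 1$. Thus $c_1=E\alpha\ge0$, and the relation $d_{s+1}=\alpha d_s-c_{s+1}$ gives $c_{s+1}=E[\alpha d_s(\alpha)]$.

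Suppose that $c_1,\dots,c_s\ge0$. Then $d_s(0)\le0$ and $d_s(\alpha)/\alpha^s$ is nondecreasing on $(0,1]$. So there is an $x\in[0,1]$ with $d_s\le0$ on $[0,x)$ and $d_s\ge0$ on $(x,1]$. For nonincreasing $g$ it follows that
$$E[g(\alpha)d_s(\alpha)]=E[\{g(\alpha)-g(x)\}d_s(\alpha)]\le0 .$$
The choice $g(\alpha)=-\alpha$ gives $c_{s+1}\ge0$, which completes the induction. ∎

The inequality $c_i\ge0$ obtained along the way is the moment-sequence case of a theorem of Kaluza (1928). The use of a single change of sign is also classical; see Karlin and Novikoff (1963). The next proof begins with the usual generating function calculation for renewal processes (Feller (1968), Chapter XIII).

**THEOREM 2.** *For every $F$ and all $n,k\ge1$,*
$$M_1(n)\le M_k(n).$$
*The inequality is strict if $n,k\ge2$ and $F$ is not a point mass.*

PROOF. Let $S_m$ be the trial on which the $k$-failure strategy suffers its $m$-th failure, with $S_0=0$. Then $1+M_k(n)=\sum_{m\ge0}P(S_m\le n)$. If $m=ik+j$ with $0\le j<k$, the first $m$ failures consist of $k$ from each of $i$ arms and $j$ from the next arm. The arms are independent, so $Ez^{S_m}=(E\varphi^k)^i\,E\varphi^j$. Summing over $i$ and $j$, with $h=1+\varphi+\cdots+\varphi^{k-1}$, we get
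$$\sum_{n\ge0}\{1+M_k(n)\}z^n=\frac{Eh}{(1-z)(1-E\varphi^k)} . \tag{1}$$
Now $1-\varphi^k=(1-\varphi)h=(1-z)\psi h$. Hence the case $k=1$ of (1) can be written over the same denominator:
$$\sum_{n\ge0}\{1+M_1(n)\}z^n=\frac1{(1-z)^2E\psi}=\frac{E(\psi h)/E\psi}{(1-z)(1-E\varphi^k)} . \tag{2}$$
Subtracting (2) from (1) gives
$$\sum_{n\ge0}\{M_k(n)-M_1(n)\}z^n=\frac1{1-E\varphi^k}\;E\left[\frac h{1-z}\left(1-\frac\psi{E\psi}\right)\right]. \tag{3}$$

The first factor, $\sum_{i\geq 0}(E\varphi^k)^i$, has nonnegative coefficients and constant term 1. The coefficient of $z^t$ in $h/(1-z)$ is
$$g_t(\alpha)=\sum_{j=0}^{k-1}P_\alpha(T_j\le t).$$
This is nonincreasing in $\alpha$, because $P_\alpha(T_j\le t)$ is the probability of at least $j$ failures in $t$ trials. The second factor in (3) is therefore
$$\sum_{t\ge0}\sum_{s\ge1}\bigl(-E[g_t(\alpha)d_s(\alpha)]\bigr)z^{t+s},$$
in which every coefficient $-E[g_td_s]$ is nonnegative by Lemma 1. This proves $M_1(n)\le M_k(n)$.

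Keeping only the term with $t=n-1$ and $s=1$, where $d_1=\alpha-E\alpha$, we obtain
$$M_k(n)-M_1(n)\ge-\operatorname{Cov}(g_{n-1}(\alpha),\alpha).$$
If $n,k\ge2$, then $g_{n-1}$ is strictly decreasing, since its term with $j=1$ is $1-\alpha^{n-1}$. The covariance is then negative unless $F$ is a point mass. ∎

Taking $F$ to be $beta(a,b)$ with $0<b\le1$ gives Theorem 1 of Lin and Shiau (2000) for the exact rate. The comparison holds at each $n$, so it also holds asymptotically, even if $k$ is allowed to depend on $n$. Their companion observation for $b>1$ follows as well.

**COROLLARY 1.** *If $F$ is $beta(a,b)$ with $b>1$, then*
$$\liminf_{n\to\infty}\ \inf_{k\ge1}\frac{M_k(n)}n\ \ge\ \frac{b-1}{a+b-1}>0 .$$

PROOF. Multiply (2) by $E\psi$ and compare the coefficients of $z^n$. Since $M_1$ is nondecreasing,
$$n+1=\sum_{j=0}^nE\alpha^j\,\{1+M_1(n-j)\}\le\{1+M_1(n)\}\,E\frac1{1-\alpha}.$$
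The last expectation equals $(a+b-1)/(b-1)$. Now apply Theorem 2. ∎

## 3. Numerical comparisons

The following example shows why the exact rate needs its own proof. Let $F$ be $beta(1/2,1/2)$. Its moments are $w_j=\binom{2j}{j}4^{-j}$, so $E\psi=(1-z)^{-1/2}$ and the series (2) equals $(1-z)^{-3/2}$. Consequently
$$M_1(n)=(2n+1)w_n-1,\qquad N(n,1)=\sum_{j=0}^{n-1}w_j=2nw_n .$$
Since $w_n\sim(\pi n)^{-1/2}$,
$$\frac{M_1(n)}n\sim\frac2{\sqrt{\pi n}},\qquad\text{whereas}\qquad\frac1{N(n,1)}\sim\frac{\sqrt\pi}{2\sqrt n}.$$
The second expression is the rate given for this prior by Theorem 3 of Lin and Shiau (2000). The exact rate is asymptotically larger by the factor $4/\pi$. Table 1 shows that their own simulations lie close to the exact rate. By Theorem 2, the discrepancy does not affect their conclusion that $k=1$ is best.

Table 1. Failure rates of the 1-failure strategy for $beta(1/2,1/2)$. The simulated values are from Table 2 of Lin and Shiau (2000).

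| $n$ | approximate, $1/N(n,1)$ | exact, $M_1(n)/n$ | simulated |
|---:|:---:|:---:|:---:|
| 100 | 0.0887 | 0.1033 | 0.099 |
| 200 | 0.0627 | 0.0749 | 0.076 |
| 500 | 0.0396 | 0.0485 | 0.048 |
| 1,000 | 0.0280 | 0.0347 | 0.036 |

## References

Berry, D. A., Chen, R. W., Zame, A., Heath, D. C. and Shepp, L. A. (1997). Bandit problems with infinitely many arms, *Ann. Statist.*, **25**, 2103–2116.

Bonald, T. and Proutière, A. (2013). Two-target algorithms for infinite-armed bandits with Bernoulli rewards, *Advances in Neural Information Processing Systems*, **26**, 2184–2192.

Chan, H. P. and Hu, S. (2018). Infinite arms bandit: Optimality via confidence bounds, arXiv:1805.11793.

Feller, W. (1968). *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed., Wiley, New York.

Kaluza, T. (1928). Über die Koeffizienten reziproker Potenzreihen, *Math. Z.*, **28**, 161–170.

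Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities, *Pacific J. Math.*, **13**, 1251–1279.

Lin, C.-T. and Shiau, C. J. (2000). Some optimal strategies for bandit problems with beta prior distributions, *Ann. Inst. Statist. Math.*, **52**, 397–405.

Robbins, H. (1952). Some aspects of the sequential design of experiments, *Bull. Amer. Math. Soc.*, **58**, 527–535.
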